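# How Many Shortest-Path Trees Preserve Community Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric backbone of a weighted graph on $n$ vertices is the union of its $n$ shortest-path trees. Dreveton, Chucri, Grossglauser and Thiran proved that it preserves the communities of weighted stochastic block models, and observed in experiments that $2\log n$ random trees already do so. We determine how far the number $m$ of trees can be reduced in the model with two symmetric communities and fixed contrast $\theta\in(-1,1)$. For every fixed $m$ there is a constant $\beta_m$ such that the communities can be recovered better than by chance if $\theta^2\beta_m>1$, and cannot if $\theta^2\beta_m<1$. One tree never suffices, while two trees suffice when $\theta^2>2/\pi$. As $\theta\to0$, the least sufficient number of trees is $(1+o(1))\exp(\theta^{-2}-\gamma-\pi/2)$, where $\gamma$ is Euler's constant. For $\theta\neq0$, a vanishing error rate is attainable if and only if $m\to\infty$. These results are information-theoretic: the lower bounds hold for all estimators, and the matching estimators use exhaustive search.

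## 1 Introduction

Large weighted graphs are often sparsified before they are clustered. The *metric backbone* does this by keeping only the edges that lie on a shortest path. Dreveton et al. [11] showed that, in a weighted stochastic block model (wSBM), spectral clustering of the backbone misclassifies a vanishing fraction of the vertices, under a balance condition and a rank condition.

Building the backbone takes one shortest-path tree per vertex. For their largest data sets, the authors of [11] therefore keep only the trees of $2\log n$ random roots, and they find that the clusters survive. Their theorems do not cover this shortcut. It raises the question of how many trees are really needed.

Each tree has $n-1$ edges, and a sparse block model with contrast $\theta$ can be clustered once its mean degree exceeds $\theta^{-2}$. One might therefore expect about $\theta^{-2}$ trees to be enough. We prove, for two symmetric communities, that the true number is exponential in $\theta^{-2}$. Trees with different roots reuse the same cheap edges, so the union of $m$ trees has mean degree only about $\log m$.

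Counting edges does not settle the question, because the edges of this union are dependent and its missing edges also carry information. We show that the union converges locally to a random tree whose law does not depend on $\theta$. The branching number of this tree gives the recovery threshold for every fixed $m$, and we compute it up to an additive error that vanishes as $m\to\infty$.

Section 2 gives the model and the results. Section 3 compares them with earlier work, and Section 4 concludes. All proofs are in the appendices.

**Notations.** We write whp for "with probability tending to one as $n\to\infty$". The letters $o,o',o_1,\dots$ denote independent uniform vertices, and $o$ also denotes the root of a tree. The $\ell$-ball of a vertex is the subgraph induced by the vertices at most $\ell$ hops away. In a rooted tree, $|w|$ is the depth of $w$ and $d_w$ is its degree.

## 2 Unions of Shortest-Path Trees in Weighted Stochastic Block Models

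### 2.1 Definitions and Main Notations

The labels $z_1,\dots,z_n\in\{+1,-1\}$ are independent and uniform. Given the labels, each pair $uv$ is independently an edge of $G$, with probability $B_+\rho_n$ if $z_uz_v=1$ and $B_-\rho_n$ otherwise. An edge receives an independent cost $c(u,v)$ with distribution $F_+$ or $F_-$, respectively. We assume the following throughout.

**Assumption 1.** The constants $B_\pm>0$ are fixed, and $n\rho_n/\log n\to\infty$.

**Assumption 2.** The distributions $F_\pm$ are fixed. They have densities on $[0,\infty)$ that are continuous at $0$, with values $\lambda_\pm>0$ there.

This is the symmetric two-block case of the model of [11], with the added requirement that the densities be continuous at $0$. The *contrast* is
$$\theta=\frac{\lambda_+B_+-\lambda_-B_-}{\lambda_+B_++\lambda_-B_-}\in(-1,1).$$
We multiply all costs by $n\rho_n(\lambda_+B_++\lambda_-B_-)/2$, which changes no shortest path. We write $C(u,v)$ for the rescaled cost of the shortest path from $u$ to $v$.

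**Definition 1.** Choose $m$ distinct *roots* uniformly at random. The *$m$-tree backbone* $H_m$ is the union of their shortest-path trees, with the costs inherited from $G$.

By symmetry, we call the roots $1,\dots,m$ and their trees $T_1,\dots,T_m$. The metric backbone is $H_n$. An estimator $\hat z\in\{\pm1\}^n$ may use $H_m$ with its costs, the roots, the model parameters and independent randomness. Its loss is the fraction of misclassified vertices up to a global flip:
$$\mathrm{loss}(z,\hat z)=\tfrac12\big(1-|\langle z,\hat z\rangle|/n\big).$$
We say that *weak recovery* is possible if some estimator has $\limsup_n\mathbb E\,\mathrm{loss}(z,\hat z)<1/2$.

### 2.2 Joint Costs of Shortest Paths

Whether an edge belongs to $T_r$ depends on the difference between two costs $C(r,\cdot)$. We therefore need these costs jointly, and up to $o(1)$.

**Proposition 1.** There is a deterministic sequence $a_n\sim\log n$ with the following property. For any fixed number $q$ of distinct vertices, and conditionally on any values of their labels,
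$$\big(C(i,j)-a_n\big)_{i<j\le q}\ \Longrightarrow\ \Big(\log\frac{E_{ij}}{W_iW_j}\Big)_{i<j\le q},$$
where all the $E_{ij}$ and $W_i$ are independent $\mathrm{Exp}(1)$ variables.

The limit involves neither $\theta$ nor the labels. The proof, in Appendix A, grows a cluster of about $\sqrt n$ vertices around each of the $q$ vertices and counts the short connections between the clusters.

### 2.3 Structure of the $m$-Tree Backbone

Proposition 1 suggests the following model. Let $S$ be a finite forest with $k$ edges of lengths $t=(t_e)$, and let $t(i,j)$ be the resulting distance. Attach to its vertices independent vectors
$$X^i=\big(\log(E_{ri}/W_i)\big)_{r\le m}.$$
Put $\Phi_r(i)=\min_j\{X^j_r+t(i,j)\}$, where $j$ ranges over the component of $i$. An edge $ij$ is *used by $r$* if $|\Phi_r(i)-\Phi_r(j)|=t_{ij}$. Define
$$N(S)=\int_{(0,\infty)^k}\mathbb P(\text{every edge of $S$ is used by some }r)\,dt .$$

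The *broadcast labels* $\zeta$ on a tree are defined as follows. The root has a uniform sign, and each child independently agrees with its parent with probability $(1+\theta)/2$.

**Proposition 2.** Fix $m$. There is an infinite, locally finite, unimodular random rooted tree $\mathcal T_m$, whose law depends only on $m$, such that the following hold for every $\ell$.

(a) The labelled $\ell$-ball of $o$ in $H_m$ converges in law to the $\ell$-ball of the root of $\mathcal T_m$ with broadcast labels.

(b) For a finite rooted tree $S$, the expected number of root-preserving embeddings of $S$ in $\mathcal T_m$ is $N(S)$.

(c) Decorate each edge with the set of trees $T_r$ containing it. The decorated, labelled $\ell$-balls of $o_1,\dots,o_j$ converge jointly with the array $(C(r,o_i)-C(r,o_1))_{r,i}$. In the limit, given everything else, the labels of the $j$ balls are independent broadcasts.

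The *branching number* $\mathrm{br}(T)$ of a tree is the supremum of the $\lambda$ for which some nonzero flow $\mu$ from the root to infinity satisfies $\mu(w)\le\lambda^{-|w|}$. Lyons [16] proved that the critical probability of bond percolation on $T$ is $1/\mathrm{br}(T)$. Let
$$\beta_m=\operatorname{ess\,sup}\mathrm{br}(\mathcal T_m),$$
and let $\bar d_m$ be the mean degree of the root of $\mathcal T_m$.

**Theorem 1.** The constants $\beta_m$ are finite and nondecreasing in $m$. They satisfy $\beta_1=1$, $\beta_2\ge\pi/2$, and $\beta_m\ge\bar d_m-1$. As $m\to\infty$,
$$\beta_m=\bar d_m+o(1)=\log m+\gamma+\frac\pi2+o(1).$$

We prove Proposition 2 and Theorem 1 in Appendix B.

### 2.4 Recovering Communities from $m$ Trees

**Theorem 2.** Fix $m$, and suppose that Assumptions 1 and 2 hold.

(a) If $\theta^2\beta_m<1$, then every estimator based on $H_m$ has $\mathbb E\,\mathrm{loss}(z,\hat z)\to1/2$.

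(b) If $\theta^2\beta_m>1$, then weak recovery from $H_m$ is possible.

Combining Theorems 1 and 2 answers the question in the title.

**Corollary 1.** Weak recovery from one tree is impossible for every $\theta\in(-1,1)$. It is possible from two trees if $\theta^2>2/\pi$. The least fixed number $m^*$ of trees that allows weak recovery satisfies
$$m^*=(1+o(1))\exp\Big(\frac1{\theta^2}-\gamma-\frac\pi2\Big)\qquad\text{as }\theta\to0 .$$

In the last statement, $n\to\infty$ is taken before $\theta\to0$.

**Example 1.** Take the two-block planted partition model of [11, Example 1], where $B_+=p_0$, $B_-=q_0$ and $\lambda_+=\lambda_-$. Then $\theta=(p_0-q_0)/(p_0+q_0)$. A single tree is no better than guessing, however large the fixed ratio $p_0/q_0$ is. Two trees suffice when $p_0\ge9q_0$.

**Example 2.** Keeping the edges of rescaled cost at most $K$ gives a sparse block model of mean degree $K$, whose threshold is $\theta^2K=1$ [17–19]. Since $\beta_m-\bar d_m\to0$, at low contrast the $m$-tree backbone needs asymptotically as many edges as thresholding does. The exponential price is paid in shortest-path computations.

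Part (b) of Theorem 2 is achieved by Algorithm 1. It guesses a few labels, propagates them, and tests the result on held-out edges. The test is valid because, given the costs from all the roots, these edges turn out to be independent.

> **Algorithm 1: Guess, propagate and validate.**
>
> **Input:** $H_m$ with $m\ge2$, its roots, $\theta$, and parameters $\delta,\eta,\varepsilon,\ell$. **Output:** $\hat z$.
>
> 1. Independently, *mark* each vertex with probability $\delta$ and make it a *seed* with probability $\varepsilon$. Let $H^\circ$ be $H_m$ with the marked vertices deleted.
> 2. Let $R$ be the set of marked non-root vertices $v$ that have exactly two neighbours $p(v)$ and $p'(v)$, both unmarked, such that $vp(v)$ lies only in $T_1$ and $vp'(v)$ lies exactly in $T_2,\dots,T_m$.
> 3. For every vertex $v$, define the cone
> $$\mathcal K(v)=\Big\{u\text{ unmarked}:\ C(1,v)-C(1,u)>\max_{2\le r\le m}|C(r,v)-C(r,u)|\Big\}.$$
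> 4. For each labelling of the seeds, form a candidate $f\in[-1,1]^n$. Here $f(u)$ is the posterior mean of the label of $u$ in the broadcast model on its $\ell$-ball in $H^\circ$, given the seeds in that ball. Set $f(u)=0$ if $u$ is marked or the ball is not a tree.
> 5. Let $\bar f_v$ be the average of $f$ on $\mathcal K(v)$, and let $h_v=(f-\bar f_v)\mathbf 1_{\mathcal K(v)}$, with $h_v=0$ for an empty cone. Select the candidate that maximizes
> $$\mathrm{Score}(f)=\frac1n\sum_{v\in R:\ |\mathcal K(v)|\ge\eta n}f(p'(v))\,h_v(p(v)).$$
> 6. For this candidate, pick $v\in[n]$ uniformly and output independent signs $\hat z_u$ with means $h_v(u)/2$.

Our last result concerns vanishing loss. It covers the choice $m=2\log n$ made in [11].

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\theta\ne0$. Let $1\le m_n\le n$. Some estimator based on $H_{m_n}$ has $\mathbb E\,\mathrm{loss}(z,\hat z)\to0$ if and only if $m_n\to\infty$.

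We prove Theorems 2 and 3 in Appendix C.

## 3 Comparison with Previous Work

### 3.1 Backbones and First-Passage Percolation

The closest work is [11]. It allows any fixed number of blocks and analyses an efficient algorithm, but its theorems concern all $n$ trees and give no lower bound on the loss. We know of no earlier threshold for recovery from sampled shortest-path trees. Van Mieghem and Wang [21] studied unions of such trees without communities, and Lemma 1(b) below is a variant of their formula for edge probabilities.

For the complete graph with exponential costs, the limit in Proposition 1 is described by Aldous and Bhamidi [1, Section 4.6]. Kolossváry and Komjáthy [15] obtain it for one pair of vertices in inhomogeneous graphs with exponential costs. We need several pairs, prescribed labels and general costs, so we give a proof along the usual lines of colliding branching processes. Bhamidi, Goodman, van der Hofstad and Komjáthy [5] determine the degree distribution of one shortest-path tree and ask about unions of several. Proposition 2 with $\theta=0$ describes such unions in the complete graph with exponential costs.

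### 3.2 Weak Recovery in Sparse Graphs

The threshold for the sparse two-block model is due to Mossel, Neeman and Sly [18, 19] and Massoulié [17]. Our lower bound follows the reduction of [18] to reconstruction on trees, which Evans, Kenyon, Peres and Schulman [9] solved. What is new here is the control of the absent edges, which have been censored by shortest paths.

The algorithms of [17, 19] count paths of logarithmic length, and their analyses use independent edges. We use only local convergence and a resampling property of $H_m$. Propagation from a few revealed labels is studied in [6, 14], and weighting by a flow comes from [9].

The quadratic form in Lemma 2 is the Bethe Hessian [20]; see [8] for recent results on it in sparse block models. The bound $\beta_m\ge\bar d_m-1$ parallels the irregular Moore bound [3]. The sufficiency part of Theorem 3 uses a cut-norm argument as in [12].

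## 4 Conclusion

For two symmetric communities of fixed nonzero contrast, a bounded number of shortest-path trees allows weak recovery, and any diverging number allows vanishing loss. The bounded number is never one, and it grows like $e^{1/\theta^2}$ as the contrast fades. We leave open the critical case $\theta^2\beta_m=1$, the exact value of $\beta_2$, and whether the threshold can be reached in polynomial time.

## A Proof of Proposition 1

### A.1 Reduction to Nearly Constant Hazard Rates

Give absent edges infinite cost, and put $t_n=7\log n/(1-|\theta|)$. By Assumptions 1 and 2, given $z$, the rescaled cost of $uv$ has hazard rate $(1+o(1))(1+\theta z_uz_v)/n$, uniformly on $[0,t_n]$.

In the complete graph with independent $\mathrm{Exp}(1)$ costs, the largest shortest-path cost is $(3+o(1))\log n/n$ whp [13]. Comparison with exponential costs of rate $(1-|\theta|)/(2n)$ gives $\max_{u,v}C(u,v)\le t_n$ whp. Changing the hazard rates beyond $t_n$ therefore changes no shortest path, whp.

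In all the proofs we may thus assume that $G$ is complete, and that $c(u,v)$ has hazard rate $g_{z_uz_v}(t)/n$, where
$$\Big|\frac{g_\pm(t)}{1\pm\theta}-1\Big|\le\kappa_n\quad\text{for all }t\ge0,\qquad\kappa_n\to0. \tag{1}$$
Only (1) is used below. In particular, our results also apply to $G$ with one vertex deleted.

### A.2 Proof for the Reduced Model

**(i) A branching process.** Consider a process in which an individual of age $t$ has children of its own label at rate $g_+(t)/2$, and of the opposite label at rate $g_-(t)/2$. Let $Z(t)$ be its size, $Y(t)$ the sum of its labels, and $M(t)=\mathbb EZ(t)$. The total birth rate $\bar g=(g_++g_-)/2$ is within $\kappa_n$ of $1$, so
$$e^{(1-\kappa_n)x}\le M(t+x)/M(t)\le e^{(1+\kappa_n)x}. \tag{2}$$

The variable $Z(t)-1$ is a Poisson sum over the children of the ancestor. For $j\ge2$, the $j$th cumulant of $Z(t)$ is therefore $\int_0^t\bar g(x)\,\mathbb EZ(t-x)^j\,dx$. With $\mu_j=\mathbb EZ^j/M^j$, this reads
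$$\mu_j(t)=P_j\big(\mu_1(t),\dots,\mu_{j-1}(t)\big)+\int_0^t\bar g(x)\Big(\frac{M(t-x)}{M(t)}\Big)^j\mu_j(t-x)\,dx,$$
where $P_j$ is the polynomial that expresses the $j$th moment minus the $j$th cumulant.

By (2), for large $n$ the kernel has mass at most $3/4$ and is bounded by $2e^{-x}$. It tends to $e^{-jx}$. Induction on $j$ shows that $\mu_j$ is bounded uniformly in $n$ and $t$. Taking upper and lower limits as $n,t\to\infty$ then shows that $\mu_j$ converges to the solution of $\mu=P_j+\mu/j$. This solution is $j!$, since $\mathrm{Exp}(1)$ has moments $j!$ and cumulants $(j-1)!$. Hence $Z(t)/M(t)\Rightarrow\mathrm{Exp}(1)$.

Define $a_n$ by $M(a_n/2)=\sqrt n$. Fix a small $\eta>0$ and define $s$ by $M(s)=\eta\sqrt n$. By (2), $a_n\sim\log n$ and $2s=a_n+2\log\eta+o(1)$. Moreover,
$$\tfrac{d}{dt}\mathbb EY^2\le2|\theta|\,\mathbb EY^2+2\kappa_n\mathbb EZ^2+2M.$$
Since $|\theta|<1$, Gronwall's inequality and (2) give
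$$\mathbb EY(s)^2\le O(\kappa_nn)+n^{\max(|\theta|,1/2)+o(1)}=o(n).$$

**(ii) Exploration.** Reveal all labels, and run Dijkstra's algorithm from the $q$ sources simultaneously up to time $s$. A vertex $u$ is reached at time $b(u)=\min_iC(i,u)$. Let $\mathcal B_i$ be the set reached from source $i$, and let $\mathcal B=\bigcup_i\mathcal B_i$.

When $k$ vertices have been reached, the number of unreached vertices of each label is $n/2+O(k+|\sum_uz_u|)$. The discovery rates then differ from those of $q$ independent branching processes by $O(k(k+|\sum_uz_u|)/n)$ in total. Integrate over $[0,s]$, using (2), the bound on $\mu_2$, and $\mathbb E|\sum_uz_u|=O(\sqrt n)$. It follows that the two processes can be coupled to agree except with probability $O(\eta)$. Write $Z_i$ and $Y_i$ for the size and label sum of $\mathcal B_i$.

Given the exploration, the unrevealed costs are independent. The cost $c(u,v)$ is known only to exceed $|b(u)\wedge s-b(v)\wedge s|$. Its *excess* over this bound has hazard rate $(1+o(1))(1+\theta z_uz_v)/n$.

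**(iii) Bridges.** Fix real numbers $x_{ij}$, and put
$$y_{ij}=a_n+x_{ij}-2s=x_{ij}-2\log\eta+o(1),\qquad y=\max y_{ij}.$$
These are positive for small $\eta$. An *$ij$-bridge* is a path from $\mathcal B_i$ to $\mathcal B_j$ with at least two edges, interior outside $\mathcal B$, and total excess at most $y_{ij}$. If one exists, then $C(i,j)\le 2s+y_{ij}=a_n+x_{ij}$. For the converse, we exclude two events.

- Some edge $uv$ between different clusters has $b(u)+c(u,v)+b(v)\le2s+y$. The conditional probability of this is at most $\frac3n\sum_{u,v\in\mathcal B}(y+2s-b(u)-b(v))$. In a branching process the ages sum to $\int_0^sZ(t)\,dt$. So when the coupling succeeds, this bound contributes $O(\eta^2(1+y))$ in expectation.
- Some path of cost at most $2s+y$ between two sources passes within cost $s$ of a third source. Then a possibly degenerate tripod of cost at most $3s+y$ joins the three. Averaging over the other labels, the expected number of such tripods is
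$$O\Big(n^{-2}\sum_k(k+1)^2\frac{((1+\kappa_n)(3s+y))^k}{k!}\Big)=n^{-1/2+o(1)}.$$

Outside these events, a shortest path from $i$ to $j$ of cost at most $2s+y_{ij}$ meets only the clusters $\mathcal B_i$ and $\mathcal B_j$. It therefore contains an $ij$-bridge.

Given the exploration, the mean number of $ij$-bridges with $k$ edges is
$$(1+o(1))\,\frac{Z_iZ_j+\theta^kY_iY_j}{n}\,\frac{y_{ij}^k}{k!}.$$
It is also at most $Z_iZ_j(3y)^k/(n\,k!)$, so we may truncate $k$ at a large constant.

Consider two distinct bridges that share an edge. Their interiors form a connected graph with $v$ vertices and $e\ge v-1$ edges, attached to $\mathcal B$ by $e'\ge2$ edges. The two inequalities cannot both be equalities, since the bridges would then coincide. As $|\mathcal B|=O_{\mathbb P}(\sqrt n)$, the conditional mean number of such pairs is $O_{\mathbb P}(n^{v-e-e'/2})=O_{\mathbb P}(n^{-1/2})$. By Harris's inequality [10], the corresponding sum of products of probabilities vanishes too. The Chen–Stein bound [4, Theorem 1] now shows that the conditional probability of having no bridge is
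$$\exp\Big(-\sum_{i<j}\frac{Z_iZ_j}{n}\,(e^{y_{ij}}-1-y_{ij})\Big)+o_{\mathbb P}(1).$$
Let $n\to\infty$ and then $\eta\to0$. We obtain
$$\mathbb P\big(C(i,j)>a_n+x_{ij}\text{ for all }i<j\big)\to\mathbb E\exp\Big(-\sum_{i<j}W_iW_je^{x_{ij}}\Big),$$
which is the claim. ∎

## B Proofs for Section 2.3

Write $H=H_m$. Let $G^{\le K}$ and $H^{\le K}$ consist of the edges of $G$ and $H$ with cost at most $K$. Define
$$\Delta(u,v)=\max_{r\le m}|C(r,u)-C(r,v)|,$$
which can be computed from $H$. Lemmas 1–3 are proved in Appendix D.

### B.1 Proof of Proposition 2

**(i) Counting forests.** Fix $K$ and a forest $S$ with $j$ rooted components, $k$ decorated edges and labels $\zeta$. Fix also a bounded continuous function $\varphi$ of the array in (c). We count, with weight $\varphi$, the embeddings of $S$ in $H^{\le K}$ that respect labels and decorations and send the component roots to $o_1,\dots,o_j$.

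There are $(1+o(1))n^k$ possible maps, and those that meet $\{1,\dots,m\}$ contribute $o(1)$. For each map, the labels match with probability $2^{-j-k}$. The $k$ costs then have density $(1+o(1))\prod_{uv\in S}(1+\theta\zeta_u\zeta_v)/n$ on $[0,K]^k$. Given these labels, they are independent of the graph $G^-$ obtained by deleting the $k$ edges.

Proposition 1 holds for the shortest-path costs $C^-$ in $G^-$, because whp $k$ prescribed edges lie on no shortest path of $G$. In particular, the vertices of $S$ are at diverging distances from one another in $G^-$. Hence whp
$$C(r,u)=\min_{v}\{C^-(r,v)+t(u,v)\},$$
where $v$ ranges over the component of $u$ in $S$. Up to a shift that depends only on $r$, these costs converge to $\Phi_r(u)$. Ties have probability zero in the limit, so the decorations converge as well. The expected count therefore tends to
$$2^{-j}\prod_{uv\in S}\frac{1+\theta\zeta_u\zeta_v}{2}\ \times\int_{[0,K]^k}\mathbb E\big[\varphi\,\mathbf 1\{\text{the decorations match}\}\big]\,dt. \tag{3}$$
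The first factor is the broadcast probability of $\zeta$. The second depends on neither $\theta$ nor $\zeta$.

**(ii) From counts to balls.** The $\ell$-balls of $o_1,\dots,o_j$ in $G^{\le K}$ are disjoint trees whp, and all moments of their sizes are bounded. When they are disjoint trees, a copy of a forest $S$ of depth at most $\ell$ fills the balls of $H^{\le K}$ exactly when $J=0$. Here $J$ counts the further edges of $H^{\le K}$ at its vertices of depth less than $\ell$.

Apply the Bonferroni inequalities to $\mathbf 1\{J=0\}=\sum_i(-1)^i\binom Ji$. The $i$th term counts forests with $i$ extra leaves, and by (3) its limit is $O((K(j+k))^i/i!)$. Summing over the labels of the extra leaves removes their factors from (3). This proves (a) and (c) for $H^{\le K}$.

**(iii) Removing the truncation.** For two independent vectors $X,X'$ as in Section 2.3, we have $X_r-X'_r=L_r-L_0$, where $L_0,\dots,L_m$ are independent standard logistic variables. By (3), the mean number of edges of $T_r$ at $o$ with cost at most $K$ tends to $\int_0^K\mathbb P(|L_1-L_0|>t)\,dt$. As $K\to\infty$, this tends to $\mathbb E|L_1-L_0|=2$. But a spanning tree has mean degree less than $2$. Summing over $r$ gives
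$$\lim_{K\to\infty}\limsup_n\ \mathbb E\,\#\{u:\ ou\in H,\ c(o,u)>K\}=0. \tag{4}$$
The degree of $o$ in $H$ is therefore uniformly integrable. By induction on $\ell$:

$(\ast)$ *If a random vertex set has small expected density, then the $\ell$-ball of $o$ in $H$ meets it with small probability, uniformly for large $n$.*

Apply $(\ast)$ to the endpoints of the edges of $H$ with cost above $K$. The balls in $H$ and $H^{\le K}$ then agree with probability tending to one as $K\to\infty$, which proves (a) and (c). Part (b) follows from (3) by monotone convergence in $K$. The limit is infinite because $H$ is connected, and unimodular because it is a local limit of finite graphs [2, 7]. ∎

By (4) and Lemma 1(b), we also have
$$\mathbb E\Delta(o,o')=O(1),\qquad\lim_{K\to\infty}\limsup_n\mathbb E(\Delta(o,o')-K)_+=0. \tag{5}$$

### B.2 Proof of Theorem 1

Put $\Lambda=\log m$ and $D=\|X-X'\|_\infty=\max_{1\le r\le m}|L_r-L_0|$. Proposition 2(b) for a single edge gives $\bar d_m=\mathbb ED$. We have $e^{-x}\le\mathbb P(|L_r|>x)\le2e^{-x}$, and $D$ is within $|L_0|$ of $\max_{r\ge1}|L_r|$. Hence
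$$\sup_m\mathbb Ee^{|D-\Lambda|/2}<\infty. \tag{6}$$

**(i) The mean degree.** Let $L^+$ and $L^-$ be the largest and smallest of $L_1,\dots,L_m$. Then
$$D=\frac{L^+-L^-}2+\Big|L_0-\frac{L^++L^-}2\Big|,\qquad\mathbb EL^+=\sum_{j=1}^{m-1}\frac1j .$$
The pair $(L^+-\Lambda,-L^--\Lambda)$ converges to two independent Gumbel variables, whose difference is logistic. With (6), this gives $\bar d_m=\Lambda+\gamma+\mathbb E|L_0-L_1/2|+o(1)$. Since $\mathbb E|L_1-x|=2\log(1+e^x)-x$,
$$\mathbb E|L_0-L_1/2|=\mathbb E\log(1+e^{2L_0})=\int_0^\infty\frac{\log(1+y^2)}{(1+y)^2}\,dy=\int_0^\infty\frac{2y\,dy}{(1+y)(1+y^2)}=\frac\pi2 .$$
For $m=2$, Jensen's inequality gives $\bar d_2=1+\mathbb E|L_0-(L_1+L_2)/2|\ge1+\pi/2$.

**(ii) Upper bound.** Let $\mathsf P_\ell$ be the path $0,1,\dots,\ell$, in which edge $i$ joins $i-1$ and $i$. Put
$$D_i=\|X^i-X^{i-1}\|_\infty,\qquad V_j=\max\{0,\ \max_rX_r^j,\ -\min_rX^j_r-\Lambda\},$$
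and $\xi_i=V_{i-1}+V_i+|D_i-\Lambda|$. Note that $\|X^j-X^{j'}\|_\infty\le\Lambda+V_j+V_{j'}$.

Suppose that every edge is used. If $\Phi_r(i)=\Phi_r(i-1)+t_i$, then $X_r^j+t(j,i)\le X_r^i$ for some $j<i$. The other direction is symmetric. So each edge $i$ lies in a subpath $I_i$, with ends $j$ and $j'$, whose length is at most $\|X^j-X^{j'}\|_\infty$. If $t_i>D_i$, then $I_i$ has at least two edges, and
$$\sum_{k\in I_i}\mathrm{dist}(t_k,\{0,D_k\})\le t(j,j')-D_i\le\sum_{k\in I_i}\xi_k .$$

Let $I\subseteq[\ell]$ be the union of the $I_i$ with $t_i>D_i$. It has no isolated element. A minimal subcover of $I$ covers each edge at most twice, so $\sum_{k\in I}\mathrm{dist}(t_k,\{0,D_k\})\le2\sum_{k\in I}\xi_k$. The indicator that every edge is used is thus at most
$$\sum_I\ \prod_{k\notin I}\mathbf 1\{t_k\le D_k\}\prod_{k\in I}\exp\Big(\frac{2\xi_k-\mathrm{dist}(t_k,\{0,D_k\})}{24}\Big),$$
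where the sum is over all sets $I\subseteq[\ell]$ without isolated elements.

Integrating over $t$ bounds the $k$th factor by $D_k$ or by $w_k=72e^{\xi_k/12}$. Factors whose indices have the same parity are independent. Apply Cauchy–Schwarz between the two parities, and put $x=\|w_1\|_2/\|D\|_2$. This gives
$$N(\mathsf P_\ell)\le\|D\|_2^\ell\sum_Ix^{|I|}\le\big(\|D\|_2(1+x^2+x^3)\big)^\ell ,$$
because each $I$ is a disjoint union of blocks of length two or three. A first-moment bound for percolation now yields $\beta_m\le\|D\|_2(1+x^2+x^3)<\infty$.

We have $e^{V_j}\le1+\max_rE_{rj}/W_j+W_j/(m\min_rE_{rj})$, so $\mathbb Ee^{V_j/2}=O(\Lambda^{1/2})$. Hölder's inequality and (6) give $\|w_1\|_2^2=O(\Lambda^{1/3})$. Also, (6) gives $\|D\|_2=\bar d_m+O(1/\Lambda)$. Therefore $\beta_m\le\bar d_m+O(\Lambda^{-2/3})$.

**(iii) Lower bounds.** Write $d=\bar d_m$. For $s>\beta_m$, Lemma 2 with $x_u=1$ gives $(s-1)(s+1-d)\ge0$. Hence $\beta_m\ge d-1$, and in particular $\beta_2\ge\pi/2$.

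Next take $x_u=d_u$. By Proposition 2(b) and Lemma 3, as $m\to\infty$,
$$\begin{aligned}\mathbb Ed_o^2&=N(\mathsf P_2)+d=d^2+d+o(d),\\ \mathbb Ed_o^3&=N(K_{1,3})+3N(\mathsf P_2)+d=d^3+O(d^2),\\ \mathbb E\sum_{u\sim o}d_od_u&=N(\mathsf P_3)+2N(\mathsf P_2)+d=d^3+2d^2+o(d^2).\end{aligned}$$
Let $s=d-\alpha$ with $\alpha>0$ fixed. The left side of the inequality in Lemma 2, minus the right side, equals
$$sd^2(s-d)+d(s-d)^2+o(d^3)=-\alpha d^3+o(d^3).$$
This is negative for large $m$, so $\beta_m\ge d-\alpha$.

**(iv) Remaining claims.** An infinite unimodular graph of mean degree two is almost surely a tree with at most two ends [2, Theorem 6.2]. Such a tree has branching number one. Since $\bar d_1=2$, we get $\beta_1=1$. Finally, Proposition 2(c) realizes $\mathcal T_m$ as a subtree of $\mathcal T_{m+1}$, so $\beta_m\le\beta_{m+1}$. ∎

## C Proofs for Section 2.4

### C.1 Proof of Theorem 2(a)

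Put $\Gamma(t)=\frac12\int_0^t(g_+-g_-)$. By Lemma 1(a),
$$\mathbb P(z\mid H)\ \propto\ \prod_{uv\in H}g_{z_uz_v}(c(u,v))\ \exp\Big(-\frac1n\sum_{u<v}z_uz_v\Gamma(\Delta(u,v))\Big). \tag{7}$$
The exponential factor acts on $z_u$ through the field $\phi_u=\frac1n\sum_vz_v\Gamma(\Delta(u,v))$. We claim that $\mathbb E|\phi_o|\to0$.

We have $|\Gamma(t)-\theta(t\wedge K)|\le\kappa_nt+(t-K)_+$. By (5), it is enough to consider $\frac1n\sum_vz_v(\Delta(o,v)\wedge K)$ for fixed $K$. Its second moment is
$$\mathbb E\big[z_{o'}z_{o''}(\Delta(o,o')\wedge K)(\Delta(o,o'')\wedge K)\big].$$
This tends to zero, because the limit in Proposition 1 does not depend on the labels. The claim follows.

Let $A$ be the set of vertices fewer than $\ell$ hops from $o$ in $H$. The size of the $\ell$-ball is tight, and $(\ast)$ gives $\max_{u\in A}|\phi_u|\to0$ in probability. Also $\max\Delta=O(\log n)$ whp, so pairs inside $A$ contribute $o_{\mathbb P}(1)$ to the exponent in (7).

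Given $H$ and $z_{A^c}$, the law of $z_A$ is therefore proportional to $\prod(1+\theta z_uz_v)$ over the edges that meet $A$, up to a uniform factor $1+o_{\mathbb P}(1)$. When the ball is a tree, this is the broadcast law conditioned on the labels at depth $\ell$. Proposition 2(a) gives
$$\mathbb E\big|\mathbb E[z_o\mid H,o,z_{A^c}]\big|\to\Psi_\ell:=\mathbb E\big|\mathbb E[\zeta_o\mid\mathcal T_m,(\zeta_w)_{|w|=\ell}]\big| .$$
Since $o'\notin A$ whp, every estimator satisfies
$$\mathbb E\big(\langle z,\hat z\rangle/n\big)^2=\mathbb E[\hat z_o\hat z_{o'}z_{o'}z_o]\le\Psi_\ell+o(1). \tag{8}$$

By [9, Theorem 1.1], on a tree with $\theta^2\mathrm{br}(T)<1$ the posterior mean of the root label given level $\ell$ tends to zero in $L^1$. (Negative $\theta$ reduces to positive $\theta$ by flipping the odd levels.) So $\theta^2\beta_m<1$ implies $\Psi_\ell\to0$, and (8) completes the proof. ∎

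### C.2 Proof of Theorem 2(b)

Here $m\ge2$, because $\beta_1=1$. Choose $\delta>0$ with $(1-\delta)\theta^2\beta_m>1$. Let $f^*$ be the candidate built from the true seed labels. Steps (i)–(iii) bound its expected score from below by a constant that does not depend on $\varepsilon$. Steps (iv) and (v) show that a high score forces correlation with $z$.

**(i) Few seeds are enough.** Let $Q(u)$ be the value of $\mathbb Ef^*(u)^2$ under broadcast labels and random seeds on the $\ell$-ball of $u$ in $H^\circ$. It is a function of that ball, and we set it to zero if $u$ is marked or the ball is not a tree. Under broadcast labels, symmetry gives $\mathbb E[f^*(u)\mid\zeta_u]=Q(u)\zeta_u$.

Choose $p<\theta^2$ with $p(1-\delta)\beta_m>1$. Delete the marked vertices of $\mathcal T_m$, and then keep each edge with probability $p$. By [16], the cluster of the root is infinite with positive probability. So, with positive probability, the unmarked cluster $T$ of the root has $\mathrm{br}(T)\ge1/p>\theta^{-2}$.

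Such a tree carries a unit flow $\mu$ with $\mathcal E=\sum_w\mu(w)^2\theta^{-2|w|}<\infty$. Put
$$\chi=\varepsilon^{-1}\theta^{-\ell}\sum_{|w|=\ell,\ w\text{ a seed}}\mu(w)\zeta_w .$$
Then $\mathbb E[\chi\zeta_o]=1$. Grouping pairs by their last common ancestor gives
$$\mathbb E\chi^2\le\mathcal E+\varepsilon^{-1}\sum_{|w|=\ell}\mu(w)^2\theta^{-2\ell},$$
and the right side tends to $\mathcal E$ as $\ell\to\infty$. Since $\mathbb E[\chi f^*(o)]=\mathbb E[\chi\zeta_o]=1$, Cauchy–Schwarz gives $Q(o)\ge1/\mathbb E\chi^2$. Hence there is $a>0$ such that, for every $\varepsilon$ and all $\ell\ge\ell_0(\varepsilon)$,
$$\lim_n\mathbb P(Q(o)\ge a)\ge a. \tag{9}$$
Call $u$ *good* if $Q(u)\ge a$.

**(ii) Many test vertices have good neighbours.** We show that there is $b>0$, independent of $\varepsilon$ and of $\ell\ge\ell_0(\varepsilon)$, such that
$$\liminf_n\mathbb P\big(o\in R,\text{ and }p(o),p'(o)\text{ are good}\big)\ge b. \tag{10}$$

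Let $o$ be a non-root vertex, and use the superscript $-$ for the graph $G-o$. For uniform $u,u'\ne o$, put $y_r=C^-(r,u')-C^-(r,u)$. By (9) and Cauchy–Schwarz, both $u$ and $u'$ are good in $H^-$ with probability at least $a^2-o(1)$. Goodness is symmetric in the roots, so requiring $y_1=\max_ry_r$ loses at most a factor $m$.

By Proposition 1 and (5), there is then a constant $K$, independent of $\varepsilon$ and $\ell$, such that with probability at least $a^2/(2m)$ both vertices are good and
$$\max_r|y_r|\le K,\qquad y_1-\max_{r\ge2}y_r\ge\frac1K,\qquad\frac1n\sum_w\Delta^-(u,w)\le K .$$
For such a pair, consider the event that
$$c(o,u')\in[2K,3K],\qquad\max_{r\ge2}y_r<c(o,u)-c(o,u')<y_1,$$
and $c(o,w)>4K+\Delta^-(u,w)$ for all other $w$. The first two conditions define a region of area at least one inside $[K,4K]^2$. By (1), the event has conditional probability at least $(1-|\theta|)^2e^{-15K}/(4n^2)$.

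On this event, extend $C^-(r,\cdot)$ to $o$ through $u$ for $r=1$, and through $u'$ for $r\ge2$. Along every other edge at $o$, the extended function changes by strictly less than the cost of the edge. The extension therefore equals $C(r,\cdot)$, and $H=H^-\cup\{ou,ou'\}$.

If $o$ is also marked, then $o\in R$, $p(o)=u$ and $p'(o)=u'$. Moreover $H^\circ$ is the same as for $G-o$, so $u$ and $u'$ remain good. The events for distinct pairs $(u,u')$ are disjoint, and summing over the pairs proves (10).

**(iii) The score of $f^*$.** In the limit tree, the balls used by $f^*(p(o))$ and $f^*(p'(o))$ lie on opposite sides of the marked vertex $o$. Proposition 2(c) and (10) give
$$\mathbb E\big[\mathbf 1_{o\in R}f^*(p(o))f^*(p'(o))\big]=\theta^2\,\mathbb E\big[\mathbf 1_{o\in R}Q(p(o))Q(p'(o))\big]+o(1)\ge2s_0-o(1),$$
where $s_0=\theta^2a^2b/2$.

By Proposition 1 and the method of moments, $|\mathcal K(o)|/n$ converges in law to
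$$(1-\delta)\,\mathbb P\big(X_1-X'_1>\max_{r\ge2}|X_r-X'_r|\ \big|\ X\big).$$
This is positive, because $X'$ has a positive density on $\mathbb R^m$. Choose $\eta>0$ with $\limsup_n\mathbb P(|\mathcal K(o)|<\eta n)\le s_0$.

Finally, $f^*$ is odd in the labels, so Proposition 2(c) gives
$$\mathbb E\Big(\frac1n\sum_{u\in\mathcal K(o)}f^*(u)\Big)^2=\mathbb E\big[f^*(o')f^*(o'')\mathbf 1\{o',o''\in\mathcal K(o)\}\big]\to0 .$$
The centring terms in the score are thus negligible, and $\liminf_n\mathbb E\,\mathrm{Score}(f^*)\ge s_0$. We now fix $\varepsilon=s_0^2/8$ and $\ell=\ell_0(\varepsilon)$.

**(iv) Resampling the test edges.** Let $\mathcal G$ be generated by $z$, the marks, the seeds, the set $R$, all the costs $C(r,\cdot)$, and the graph $H$ with the edges $vp(v)$, $v\in R$, erased. The candidates, the cones and the vertices $p'(v)$ are $\mathcal G$-measurable. We claim that, given $\mathcal G$, the vertices $p(v)$ are independent, with
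$$\mathbb P(p(v)=u\mid\mathcal G)\ \propto\ g_{z_uz_v}(\Delta(u,v))\,\mathbf 1\{u\in\mathcal K(v)\}. \tag{11}$$

Almost surely $p(v)\in\mathcal K(v)$, because $v$ is a leaf of $T_1$ and the edge $vp(v)$ lies in no other tree. Conversely, choose any $u_v\in\mathcal K(v)$ for each $v\in R$. Replace $vp(v)$ by an edge $vu_v$ of cost $C(1,v)-C(1,u_v)$.

The vertices of $R$ are non-root leaves of every tree, and by the definition of the cone each new edge is tight only for root $1$. So the new graph is its own $m$-tree backbone, with the same functions $C(r,\cdot)$. Since $p(v)$ and $u_v$ are unmarked, it also has the same set $R$.

Each new cost equals the old cost plus a function of the unchanged costs, so this change of variables has Jacobian one. In the density of Lemma 1(a), the function $\Delta$ is unchanged, and only the factors of the replaced edges differ. This proves (11).

**(v) Conclusion.** Since $\sum_uh_v(u)=0$, equations (1) and (11) give, uniformly over the candidates,
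$$\mathbb E[h_v(p(v))\mid\mathcal G]=\frac{\theta z_v\langle h_v,z\rangle}{\sum_{u\in\mathcal K(v)}(1+\theta z_uz_v)}+O(\kappa_n).$$
Consequently
$$\mathbb E[\mathrm{Score}(f)\mid\mathcal G]\le\frac{1}{(1-|\theta|)\eta n^2}\sum_{v=1}^n|\langle h_v,z\rangle|+o(1). \tag{12}$$

Given $\mathcal G$, $n\,\mathrm{Score}(f)$ is a sum of at most $n$ independent terms, each in an interval of length two. With $k$ seeds there are $2^k$ candidates. By Hoeffding's lemma, the expected maximum over $f$ of $\mathrm{Score}(f)-\mathbb E[\mathrm{Score}(f)\mid\mathcal G]$ is at most $\mathbb E\sqrt{2k/n}\le\sqrt{2\varepsilon}=s_0/2$.

The selected candidate scores at least as much as $f^*$. For it, the right side of (12) therefore has expectation at least $s_0/2-o(1)$. By Jensen's inequality, the output of the algorithm satisfies
$$\mathbb E|\langle\hat z,z\rangle|/n\ge(1-|\theta|)\,\eta s_0/4-o(1).$$
This is weak recovery. ∎

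### C.3 Proof of Theorem 3

If $m_n\not\to\infty$, then $m_n$ equals a fixed $m$ along a subsequence. We have $\Psi_1<1$, because $|\theta|<1$ and the root of $\mathcal T_m$ has finite degree. By (8), the expected loss is at least $(1-\sqrt{\Psi_1})/2-o(1)$ along that subsequence.

Now let $m_n\to\infty$, and fix $K\ge1$. Let $A$ and $\tilde A$ be the unweighted adjacency matrices of $H_{m_n}^{\le K}$ and $G^{\le K}$. For every fixed $m$, the inclusion $H_m\subseteq H_{m_n}$ and (3) give
$$\limsup_n\frac1n\,\mathbb E\sum_{u,v}|\tilde A_{uv}-A_{uv}|\le K-\mathbb E\min(D,K).$$
By (6), the right side vanishes as $m\to\infty$. So the two matrices differ in $o(n)$ entries whp.

We have $\mathbb E[\tilde A_{uv}\mid z]=(1+o(1))K(1+\theta z_uz_v)/n$ for $u\neq v$. Bernstein's inequality and a union bound over $x\in\{\pm1\}^n$ show that, whp and uniformly in $x$,
$$x^T\Big(A-\frac Kn\mathbf 1\mathbf 1^T\Big)x=\frac{K\theta}{n}\langle x,z\rangle^2+O(n\sqrt K).$$
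A maximizer of $\theta$ times the left side therefore has loss $O(1/(|\theta|\sqrt K))$ whp. Letting $K$ grow sufficiently slowly with $n$ completes the proof. ∎

## D Additional Lemmas

**Lemma 1.** (a) Given $z$, the graph $H$ has density
$$\prod_{uv\in H}\frac{g_{z_uz_v}(\Delta(u,v))}{n}\ \prod_{u<v}\exp\Big(-\frac1n\int_0^{\Delta(u,v)}g_{z_uz_v}(t)\,dt\Big)$$
on the connected weighted graphs that equal their own $m$-tree backbone. The reference measure is counting measure on edge sets times Lebesgue measure on costs.

(b) For $K\ge0$ and $u\ne v$,
$$\mathbb P(uv\in H,\ c(u,v)>K\mid z)=\frac1n\int_K^\infty g_{z_uz_v}(t)\,\mathbb P(\Delta(u,v)>t\mid z)\,dt .$$

*Proof.* (a) Let $h$ be such a graph, and let $\Delta_h$ be computed in $h$. Up to null sets, $H=h$ exactly when $G$ agrees with $h$ on the edges of $h$ and $c(u,v)>\Delta_h(u,v)$ for all other pairs. Necessity is the triangle inequality. For sufficiency, the cost from each root in $h$ changes by strictly less than $c(u,v)$ along every other edge, so no shortest path from a root uses such an edge. On the edges of $h$ we have $c=\Delta_h$. Multiplying the densities and survival probabilities gives the formula.

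(b) Let $\Delta^-$ be the value of $\Delta(u,v)$ when the edge $uv$ is deleted. Then $\Delta(u,v)=\min(c(u,v),\Delta^-)$, and almost surely $uv\in H$ exactly when $c(u,v)<\Delta^-$. Integrate over $c(u,v)$, which is independent of $\Delta^-$ given $z$. ∎

**Lemma 2.** Let $T$ be a unimodular random tree with $\mathrm{br}(T)<s$ almost surely, where $s>1$. Let $x_u$ be a nonnegative function of $d_u$ with $\mathbb E[d_ox_o^2]<\infty$. Then
$$\mathbb E\big[(s^2-1+d_o)x_o^2\big]\ \ge\ s\,\mathbb E\sum_{u\sim o}x_ox_u .$$

*Proof.* Open each edge with probability $1/s$. All clusters are finite, by [16]. Colour each vertex red independently with probability $\varepsilon$. Let $h(u)$ be the probability, given $T$, that the cluster of $u$ contains a red vertex. For $u\sim o$ we have $h(u)\le s\,h(o)$.

Let $\alpha_u$ be the probability that $ou$ is open and $u$ is connected to a red vertex on its own side of $ou$. Put $\Sigma=\varepsilon+\sum_{u\sim o}\alpha_u$. Then
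$$h(o)\ge1-e^{-\Sigma},\qquad h(u)\le s\alpha_u+(\Sigma-\alpha_u)/s .$$
Summing the second inequality gives $s\sum_{u\sim o}h(u)\le(s^2-1+d_o)\Sigma$. Since the clusters are finite, $\Sigma\to0$ as $\varepsilon\to0$. Hence
$$\limsup_{\varepsilon\to0}\ s\sum_{u\sim o}\frac{h(u)}{h(o)}\le s^2-1+d_o .$$
Now $2x_ox_u\le x_o^2h(u)/h(o)+x_u^2h(o)/h(u)$, so the mass-transport principle gives
$$\mathbb E\sum_{u\sim o}x_ox_u\le\mathbb E\Big[x_o^2\sum_{u\sim o}\frac{h(u)}{h(o)}\Big].$$
The last integrand is at most $s\,d_ox_o^2$, and the reverse Fatou lemma completes the proof. ∎

**Lemma 3.** For a fixed tree $S$ with $k\ge2$ edges, $N(S)=\bar d_m^{\,k}+o(\bar d_m^{\,k-1})$ as $m\to\infty$.

*Proof.* Put $\Lambda=\log m$, $K=\Lambda^{1/4}$ and $\omega=\sum_iW_i/\min_iW_i$. Note that $\mathbb E\omega^{1/2}<\infty$. For an edge $e=ij$, let $U_e$ be the event that $e$ is used. Let $D_e=\|X^i-X^j\|_\infty$ and $U_e^0=\{t_e\le D_e\}$. By (6), the centred moments of $D_e$ are bounded, so
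$$\int\mathbb P\Big(\bigcap_eU_e^0\Big)dt=\mathbb E\prod_eD_e=\bar d_m^{\,k}+O(\Lambda^{k-2}).$$
It remains to show that replacing $U_e^0$ by $U_e$ changes the integral by $o(\Lambda^{k-1})$.

Condition on $W$, so that the coordinates $r$ are independent. Let $A_i$ be the minimum of $\exp(X_r^v+t(v,i))$ over the vertices $v$ on the side of $e$ that contains $i$. It is exponential with rate $a_i=\sum_vW_ve^{-t(v,i)}$. Define $A_j$ and $a_j$ in the same way. The edge is used by $r$ exactly when $e^{t_e}A_i\le A_j$ or $e^{t_e}A_j\le A_i$. This has probability
$$\frac{a_i}{a_i+e^{t_e}a_j}+\frac{a_j}{a_j+e^{t_e}a_i}\in\big[e^{-t_e}/2,\ 2\omega e^{-t_e}\big].$$
The same bounds hold for the single-edge events that define $U_e^0$. We distinguish three cases.

1. Both $U_e$ and $U_e^0$ have probability at most $\mathbb E(2\omega e^{\Lambda-t_e})^{1/2}$. So the region $\max_et_e>\Lambda+K$ contributes $o(1)$ to both integrals.

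2. If $t_e\le\Lambda-K$, then each of $U_e$ and $U_e^0$ fails with probability at most $\exp(-e^K/2)$.

3. Suppose that $t_e>\Lambda-K$ and that all other edges have length at least $2K$. Write $A_i=\min(\alpha_i,\alpha_i')$, where $\alpha_i=\exp(X^i_r)$ and $\alpha_i'$ is an independent exponential variable of rate $a_i'\le e^{-2K}\sum_vW_v$. Do the same for $j$. The events $\{e^{t_e}A_i\le A_j\}$ and $\{e^{t_e}\alpha_i\le\alpha_j\}$ can differ only if
$$e^{t_e}\alpha_i'\le\alpha_j\qquad\text{or}\qquad\alpha'_j\le e^{t_e}\alpha_i\le\alpha_j.$$
These have probabilities at most $e^{-t_e}a_i'/W_j$ and $e^{-t_e}W_ia'_j/W_j^2$. Summing over both directions and all $r$ gives
$$\mathbb P(U_e\triangle U^0_e)\le\mathbb E\min(1,4\omega^2e^{-K})=O(e^{-K/4}).$$

The part of $[0,\Lambda+K]^k$ where every edge falls under case 2 or case 3 thus contributes $O(\Lambda^ke^{-K/4})=o(1)$ to the difference. In the remaining part, one length is within $K$ of $\Lambda$ and another is below $2K$. Its volume is $O(K^2\Lambda^{k-2})=o(\Lambda^{k-1})$. ∎
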